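\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rej}{\mathcal{R}}
\newcommand{\Edges}{\mathcal{H}}

\title{Heterogeneous Verifier Cascades under Positive Dependence:\\
A Sharp Near-Miss Law, Scalar Reduction, and the Limit of Decorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A verifier cascade fails when all of its gates accept a wrong answer. The failure probability $m$ is understood for independent gates \citep{aksu} and for repeated draws from one verifier family \citep{han}. We treat heterogeneous gates with no parametric model, assuming only that their mistakes are positively associated. This covers every model in which verdicts depend monotonically on independent hidden causes. The main result is a correlation inequality: if gate $i$ has false-accept rate $\alpha_i$, then for every integer $q\ge1$,
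\[
m\;\ge\;\Big(\E\prod_{i\text{ rejects}}\frac{\alpha_i^{1/q}-\alpha_i}{1-\alpha_i}\Big)^{q}.
\]
Independent gates give equality, and the inequality is false for every non-integer $q>1$. It has four consequences. (i) If all rates are at least $\alpha$ and a fraction $y$ of errors is caught by at most $j$ gates, then $m\ge y^2(1+\alpha^{-1/2})^{-2j}$, whatever the number of gates. For rare near misses this is attained up to a factor $O(j/\alpha)$. (ii) The evidence $-\ln m$ is within a factor $2$ of that of an explicit exchangeable cascade of comparable depth, and $2$ is optimal. (iii) The amplification threshold for independent gates extends to all associated cascades with false rejections. (iv) From any pool with rates at least $\alpha$, a convex program selects $O_\alpha(k)$ gates with half the evidence of the best $k$. Achieving any larger fraction with $O(k)$ gates is NP-hard.
\end{abstract}

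\section{Introduction}\label{sec:intro}

An LLM harness can screen a candidate answer with $k$ verifiers and return it only if none objects. Suppose gate $i$ accepts a wrong answer with probability $\alpha_i$. If the gates err independently, a wrong answer passes with probability
\begin{equation}\label{eq:odds}
m=\alpha_1\alpha_2\cdots\alpha_k .
\end{equation}
This product underlies the Odds Law of \citet{aksu}, who asks for a tight theory when the gates are partially correlated.

\citet{han} answers the question for gates that are i.i.d.\ given a scalar latent rate $\alpha\sim G$. Then $m$ is the $k$-th moment of $G$, so it can decay polynomially or stall at a blind spot. The advice that follows is to decorrelate, by mixing model families, tools and evidence sources. As Han points out, taking this advice leaves the model. Mixed gates are not exchangeable, and the scalar theory becomes an approximation of unknown accuracy.

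One could replace it by a larger parametric model. The usual choice, a Gaussian copula, cannot represent a shared blind spot and underestimates measured co-failure of language models \citep{chen}. We keep only the sign of the dependence. The classical bound under this hypothesis is $m\ge\prod_i\alpha_i$ \citep{harris,epw}, which can be off by an unbounded factor in the exponent. We replace it by a bound that is always within a factor $2$ in the exponent. Our contributions:

\begin{enumerate}\itemsep2pt
\item \textbf{A ladder of correlation inequalities} (\S\ref{sec:one}). Theorem~\ref{thm:ladder} gives one lower bound on $m$ for each integer $q$, running from the exact value at $q=1$ to \eqref{eq:odds} as $q\to\infty$. It converts near misses into failures with no loss depending on $k$.
\item \textbf{Matching constructions} (\S\ref{sec:one}). The rung $q=2$ is sharp for rare near misses. In the limit of weak gates, the ladder gives the exact extremal exponent at every near-miss frequency, and the restriction to integers is necessary.
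\item \textbf{Scalar reduction} (\S\ref{sec:one}). Han's moment formula, applied to an explicit $G$, gives the evidence of every associated cascade within the optimal factor $2$.
\item \textbf{A threshold under correlation} (\S\ref{sec:two}). Rejections obey a Chernoff bound with the true evidence in place of the mean. A weighted vote therefore amplifies reliability once the evidence exceeds an explicit false-rejection load.
\item \textbf{The limit of efficient decorrelation} (\S\ref{sec:design}). With a constant factor more gates, half of the optimal evidence is achievable, and more is NP-hard. Greedy selection on survivors approaches this limit.
\end{enumerate}

The practical message is that errors which almost pass a cascade force a quantifiable rate of errors which do pass. Section~\ref{sec:measure} turns this into an audit.

\section{Setup}\label{sec:setup}

\paragraph{Failure and evidence.}
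Unless stated otherwise, probabilities refer to a random erroneous output of the generator. Let $V_i=1$ if gate $i$ accepts it and $V_i=0$ otherwise. Repeated calls to one verifier count as separate gates. For a set $S$ of gates put
\[
m(S)=\Prob(V_i=1\text{ for all }i\in S),\qquad L(S)=-\ln m(S).
\]
We write $m$ and $L$ for the whole cascade $[k]$. If correct answers are never rejected, passing the cascade raises the log-odds of correctness from $\ell_0$ to $\ell_0+L$, so we call $L$ the \emph{evidence}. False rejections enter in \S\ref{sec:two}.

\paragraph{Near misses.}
Let $\Rej=\{i:V_i=0\}$ and $J=|\Rej|$. A failure is the event $J=0$, and a near miss is an error with small $J$. Throughout, $\alpha_i\in(0,1)$ is any number with $\Prob(V_i=1)\ge\alpha_i$. This constrains only the average over errors. Gates may be deterministic.

\begin{assumption}[Positive association]\label{ass}
$\Cov(f(V),g(V))\ge0$ for all coordinatewise nondecreasing $f,g:\{0,1\}^k\to\mathbb R$.
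\end{assumption}

Call a cascade \emph{monotone} if every $V_i$ is a nondecreasing function of one family of independent random variables. Monotone cascades are associated \citep{harris,epw}. They include the scalar model for every $G$, since $V_i=\ind\{U_i\le\alpha\}$ is nondecreasing in $\alpha$ and $-U_i$ for independent uniform $U_i$. They also include the shared-plus-family model $\sigma(u+v_i)$ proposed by \citet{han}, with any independent $u,v_i$, and any system of independent blind spots that each fool some subset of gates. Gaussian copulas with nonnegative correlations are associated as well \citep{pitt}.

Our positive results use the assumption only through
\begin{equation}\label{eq:super}
m(S\cup T)\ge m(S)\,m(T).
\end{equation}
In particular, $m(S)>0$ for every $S$.

\section{One-sided theory: the ladder, near misses, scalar reduction}\label{sec:one}

Define
\[
s_q(\alpha)=\frac{\alpha^{1/q}-\alpha}{1-\alpha},\qquad Z_q=\prod_{i\in\Rej}s_q(\alpha_i).
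\]
Thus $Z_q$ equals $1$ on a failure and is discounted once for each gate that catches the error.

\begin{theorem}[Ladder]\label{thm:ladder}
Under Assumption~\ref{ass}, for every integer $q\ge1$,
\begin{equation}\label{eq:ladder}
(\E Z_q)^q\;\le\;m\;\le\;\E Z_q .
\end{equation}
The first inequality is an equality for independent gates with rates exactly $\alpha_i$.
\end{theorem}

\begin{proof}
The second inequality and the case $q=1$ are immediate. Let $q\ge2$ and $p_i=1-s_q(\alpha_i)\in(0,1)$. Then $1-p_i+p_i\alpha_i=\alpha_i^{1/q}$, which gives the equality case. Moreover
\begin{equation}\label{eq:onestep}
(1-p_i+p_ix)^q\le\max\{\alpha_i,x\}\qquad(0\le x\le1),
\end{equation}
because the left side is increasing and convex in $x$, and equals $x$ at $x=\alpha_i$ and at $x=1$.

Let $T$ be a random set containing each gate $i$ independently with probability $p_i$, independently of the verdicts. Then $\E\,m(T)=\Prob(T\cap\Rej=\emptyset)=\E Z_q$. Write $T^{>i}=T\cap\{i+1,\dots,k\}$.

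We deal the gates $1,\dots,k$, deterministically and in order, into initially empty piles $S_1,\dots,S_q,U$. After $i$ gates have been dealt, set
\[
\Phi_i=\prod_{u\in U}\alpha_u\;\prod_{l=1}^q\E\,m(S_l\cup T^{>i}).
\]
Initially $\Phi_0=(\E Z_q)^q$. Just before gate $i$ is dealt, put
\[
a_l=\E\,m(S_l\cup T^{>i}),\qquad x_l=\frac{\E\,m(S_l\cup\{i\}\cup T^{>i})}{a_l}\in[0,1].
\]
Conditioning on whether $i\in T$ gives
\[
\Phi_{i-1}=\prod_{u\in U}\alpha_u\;\prod_{l=1}^q a_l\,(1-p_i+p_ix_l).
\]
Let $x=\max_lx_l$. If $x\ge\alpha_i$, deal gate $i$ to a pile $S_l$ attaining the maximum. Otherwise deal it to $U$. In either case \eqref{eq:onestep} gives
\[
\frac{\Phi_i}{\Phi_{i-1}}=\frac{\max\{\alpha_i,x\}}{\prod_l(1-p_i+p_ix_l)}\ge1 .
\]
At the end the piles partition $[k]$. By \eqref{eq:super},
\[
(\E Z_q)^q\le\Phi_k=\prod_{u\in U}\alpha_u\prod_{l=1}^qm(S_l)\le m.\qedhere
\]
\end{proof}

\begin{remark}[Survivorship and the Odds Law]
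The ratio $x_l$ is the false-accept rate of gate $i$ among the survivors of $S_l\cup T^{>i}$. The proof thus runs $q$ survivor populations and sends each gate to the one that fools it most. With exact rates, $1-s_q(\alpha_i)\sim\ln(1/\alpha_i)/(q(1-\alpha_i))$ as $q\to\infty$. Hence $(\E Z_q)^q\to\prod_i\alpha_i$, and the ladder ends at \eqref{eq:odds}.
\end{remark}

\begin{corollary}[Near-miss law]\label{cor:near}
Suppose an associated cascade has all false-accept rates at least $\alpha$, and $\Prob(J\le j)\ge y$. Then
\begin{equation}\label{eq:near}
m\;\ge\;\sup_{q=2,3,\dots}\big(y\,s_q(\alpha)^j\big)^q\;\ge\;y^2\,(1+\alpha^{-1/2})^{-2j}.
\end{equation}
\end{corollary}

\begin{proof}
Take all $\alpha_i=\alpha$. Then $\E Z_q\ge y\,s_q(\alpha)^j$, and $s_2(\alpha)=(1+\alpha^{-1/2})^{-1}$.
\end{proof}

\paragraph{Numerical example.}
Take $k=1000$ checks with rates $0.3$, and suppose $1\%$ of errors are caught by at most two of them. The product \eqref{eq:odds} is about $10^{-523}$. A union bound over the identity of the two checks, combined with \eqref{eq:super}, gives $m\ge y\alpha^j/\binom kj\approx1.8\times10^{-9}$. Corollary~\ref{cor:near} gives $m\ge1.5\times10^{-6}$, and gives the same for any $k$.

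\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $\alpha\in(0,1)$.
\begin{enumerate}\itemsep2pt
\item[(a)] For all integers $j\ge1$ and all $0<y\le e^{-j/3}/(7\sqrt j)$, there is a monotone cascade with rates at least $\alpha$, with $\Prob(J\le j)\ge y$, and with
\[
m\le C_0\,(j/\alpha)\,y^2(1+\alpha^{-1/2})^{-2j},
\]
where $C_0$ is an absolute constant.
\item[(b)] Fix $Y>0$ and let $j\to\infty$. There are associated cascades with rates at least $\alpha$, with $\Prob(J\le j)\ge e^{-Yj}$, and with
\[
L\ge(1-o(1))\,h(Y)\,j,\qquad h(Y)=\min_{q=2,3,\dots}q\Big(Y+\ln\frac q{q-1}\Big).
\]
\item[(c)] For every non-integer $q>1$, some associated cascade violates $(\E Z_q)^q\le m$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:a} and~\ref{app:b}. Since $s_q(\alpha)\to1-1/q$ as $\alpha\uparrow1$, Corollary~\ref{cor:near} gives $L\le(h(Y)+o(1))j$ in that limit. So $h$ is the exact extremal exponent for weak gates, such as a large test suite in which each test catches few errors.

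We next compare heterogeneous and exchangeable cascades. Put
\[
\lambda_i=\ln(1+\alpha_i^{-1/2}),\qquad n_S=\sum_{i\in S}\lambda_i .
\]
A gate has $\lambda_i\le1$ when $\alpha_i\ge0.339$. At rates $0.3$, $0.1$ and $0.01$ the values are about $1.04$, $1.43$ and $2.40$.

\begin{theorem}[Scalar reduction]\label{thm:scalar}
For an associated set $S$ of gates, let $G$ be the law of the weighted acceptance fraction $A=\sum_{i\in S}\lambda_iV_i/n_S$. Then for every $n\ge n_S$,
\[
m(S)\;\le\;\int_0^1a^n\,dG(a)\;\le\;\sqrt{m(S)} .
\]
The exponent $1/2$ is optimal. For every $\alpha\in(0,1)$, $C\ge1$ and $\gamma>1/2$, some monotone $k$-gate cascade with rates at least $\alpha$ has $\E(\sum_iw_iV_i)^n>Cm^\gamma$ for all probability vectors $w$ and all $n\le Ck$.
\end{theorem}

\begin{proof}
On a failure $A=1$. In general
\[
A^n\le e^{-n_S(1-A)}=\exp\Big(-\sum_{i\in S\cap\Rej}\lambda_i\Big),
\]
and the right side is $Z_2$ for the cascade $S$. Apply Theorem~\ref{thm:ladder}. Optimality is proved in Appendix~\ref{app:a}.
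\end{proof}

For integer $n$, the middle term is Han's moment formula. It is the failure probability of $n$ gates drawn independently from $S$ with probabilities $\lambda_i/n_S$. The content of the theorem is that a depth of order $k$ suffices, however large $L$ is. Some hypothesis on the dependence is needed. If exactly one uniformly random gate catches each error, then $m=0$, while $k$ uniform draws fail with probability about $1/e$.

\section{Two-sided theory: a threshold that survives correlation}\label{sec:two}

Now let gate $i$ accept a correct answer with probability $\beta_i$. The dependence among verdicts on correct answers is arbitrary. For independent identical gates, acceptance amplifies reliability exactly when $\beta>\alpha$ \citep{aksu}. \citet{han} shows that this comparison of means fails under correlation. We give a version that remains valid.

Score a candidate by its weighted rejections:
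\[
W=\sum_{i\in\Rej}B_i,\qquad B_i=\frac{\ln(1/\alpha_i)}{1-\alpha_i}>1,\qquad B=\max_iB_i .
\]
With exact rates, $\E W=\sum_i\ln(1/\alpha_i)$ is the evidence claimed by the Odds Law. Correlation can put $W$ far below this mean with large probability. It cannot do the same relative to the true evidence.

\begin{theorem}[Lower tail]\label{thm:tail}
Under Assumption~\ref{ass}, for $0<\epsilon\le1$,
\[
\Prob\big(W\le(1-\epsilon)L\big)\le\exp\Big(-\frac{\epsilon^2L}{6B}\Big).
\]
The same holds with $L$ replaced on both sides by any smaller positive number.
\end{theorem}

\begin{proof}
Take $q=\lceil2B/\epsilon\rceil\le3B/\epsilon$. Then $p_i=1-s_q(\alpha_i)\le B_i/q\le\epsilon/2$. The inequality $1-p\ge e^{-p/(1-p)}$ gives
\[
Z_q\ge\exp\Big(-\frac{W}{q(1-\epsilon/2)}\Big).
\]
Since $1-\epsilon\le(1-\epsilon/2)^2$, the event in question implies $Z_q\ge e^{-(1-\epsilon/2)L/q}$. Theorem~\ref{thm:ladder} gives $\E Z_q\le e^{-L/q}$, so Markov's inequality bounds its probability by $e^{-\epsilon L/(2q)}$. Every step remains valid for a smaller $L$.
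\end{proof}

Define the \emph{false-rejection load} $L_{\rm fr}=\sum_iB_i(1-\beta_i)$. It is the mean score of a correct answer.

\begin{corollary}[Amplification threshold]\label{cor:threshold}
Suppose $L_{\rm fr}\le(1-2\epsilon)L$, where $L>0$ and $0<\epsilon\le1/2$. Accept a candidate when $W\le(1-\epsilon)L$. Then a correct answer passes with probability at least $\epsilon$, and the log-odds of an accepted answer are at least
\[
\ell_0+\frac{\epsilon^2L}{6B}-\ln\frac1\epsilon .
\]
Conversely, there are cascades with $L_{\rm fr}=L$ arbitrarily large for which no rule changes the odds.
\end{corollary}

\begin{proof}
By Markov's inequality, a correct answer is refused with probability at most $(1-2\epsilon)/(1-\epsilon)\le1-\epsilon$. Combine this with Theorem~\ref{thm:tail} and Bayes' rule. For the converse, take independent gates with $\beta_i=\alpha_i$, so that the verdicts have the same law on correct and wrong answers.
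\end{proof}

For independent identical gates, $L>L_{\rm fr}$ reads $\beta>\alpha$. In general, the correlation structure enters the criterion only through the number $L$.

\section{Decorrelation: half the optimal evidence, and no more}\label{sec:design}

Consider an associated pool of $M$ gates with false-accept rates at least $\alpha$, and put $\lambda=\ln(1+\alpha^{-1/2})$. Decorrelation is the task of choosing few gates that rarely fail together. Let
\[
m^*=\min_{|S|\le k}m(S),\qquad L^*=-\ln m^* .
\]
This is a maximum coverage problem. The standard guarantee for $n$ greedily chosen gates is a failure probability of at most $m^*+e^{-n/k}$ \citep{nwf}. For $n=O(k)$, that promises only $O(1)$ evidence, however large $L^*$ is.

\begin{theorem}[Half the evidence is achievable]\label{thm:design}
\leavevmode
\begin{enumerate}\itemsep2pt
\item[(a)] Let $n=\lceil\lambda k\rceil$. A minimizer of the convex function $F(w)=\E(\sum_iw_iV_i)^n$ over probability vectors $w$ can be rounded deterministically to a set $T$ of at most $n$ gates with $L(T)\ge L^*/2$.
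\item[(b)] Given the verdicts of the pool on $N$ independent errors, the empirical version of (a) runs in time polynomial in $M,N,n$. With probability at least $1-\delta$, its output satisfies
\[
m(T)\le4\sqrt{m^*}+\frac{2+2n\ln M+4\ln(2/\delta)}N .
\]
\item[(c)] Starting from no gates, repeatedly add the gate that rejects the largest fraction of surviving errors. After $t$ steps the evidence is at least $\frac12(1-e^{-t/(\lambda k)})L^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S$ attain $m^*$, and let $w^*$ be uniform on $S$.

(a) Theorem~\ref{thm:scalar} gives $F(w^*)\le\sqrt{m^*}$. For any $w$, the number $F(w)$ is the expected failure probability of $n$ gates drawn independently from $w$. Fix these draws one at a time so that the conditional expectation never increases.

(b) Use hats for empirical means. Minimize the convex polynomial $\widehat F$ to accuracy $1/N$ and round as in (a). Each conditional expectation is an explicit average over the sample, and $\widehat m(T)\le\widehat F(w^*)+1/N$. A variable $X\in[0,1]$ satisfies $\E e^X\le e^{2\E X}$ and $\E e^{-X}\le e^{-\E X/2}$. Hence each of
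\begin{equation}\label{eq:chernoff}
\widehat X\le2\E X+\tau/N,\qquad \E X\le2\widehat X+2\tau/N
\end{equation}
fails with probability at most $e^{-\tau}$. Apply the first to $F(w^*)$ with $\tau=\ln(2/\delta)$. Apply the second to the failure indicators of all $M^n$ tuples of gates, with $\tau=n\ln M+\ln(2/\delta)$.

(c) Let $T$ be the current set, and let $Q$ be the law of errors that survive it. Theorem~\ref{thm:ladder} for $S$ gives
\[
\E_Q\,e^{-\lambda|S\cap\Rej|}\le\frac{\sqrt{m^*}}{m(T)}=e^{-\Delta},\qquad\Delta=L^*/2-L(T).
\]
By Jensen's inequality, $\E_Q|S\cap\Rej|\ge\Delta/\lambda$. If $\Delta>0$, some gate of $S$ therefore rejects a fraction $x\ge\Delta/(\lambda k)$ of the survivors. The greedy step gains at least $-\ln(1-x)\ge x$. So each step multiplies the positive part of $\Delta$ by at most $e^{-1/(\lambda k)}$.
\end{proof}

If correct answers are never rejected, the greedy rule needs no labels. It picks the gate that rejects the most surviving candidates.

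\begin{theorem}[More than half is NP-hard]\label{thm:hard}
Fix $\alpha\in(0,1)$, $C\ge1$ and $\gamma>1/2$. Consider monotone pools with rates at least $\alpha$, specified by monotone formulas in independent bits. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds at most $Ck$ gates with failure probability at most $C(m^*)^\gamma$. This holds even when $m^*$ is bounded below by a positive constant depending only on $\alpha,C,\gamma$.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. The last sentence shows that the obstacle is the search and not the estimation of small probabilities. On these instances, Theorem~\ref{thm:design}(b) reaches $5\sqrt{m^*}$ with high probability in polynomial time.

\section{Measuring failure: a near-miss audit}\label{sec:measure}

Run every gate on $N$ independent errors of the generator, without stopping at the first rejection. Fix the lower bounds $\alpha_i$ beforehand. Even if no error passes, the log can refute a reliability claim.

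\begin{proposition}[Audit]\label{prop:audit}
Fix an integer $q\ge1$. Let $\widehat Z_q$ be the sample mean of $Z_q$, and let $W_{\min}$ be the smallest observed score. Under Assumption~\ref{ass}, each of the following holds with probability at least $1-\delta$:
\[
m\ge2^{-q}\Big(\widehat Z_q-\frac{\ln(1/\delta)}N\Big)_+^q,
\qquad
\sqrt L\le\sqrt{W_{\min}}+\sqrt{6B\ln(N/\delta)} .
\]
\end{proposition}

\begin{proof}
The first follows from \eqref{eq:chernoff} and Theorem~\ref{thm:ladder}. For the second, put $\tau=6B\ln(N/\delta)$. There is nothing to prove if $L\le\tau$. Otherwise, Theorem~\ref{thm:tail} with $\epsilon=\sqrt{\tau/L}$ and a union bound give $W_{\min}\ge L-\sqrt{\tau L}\ge(\sqrt L-\sqrt\tau)^2$.
\end{proof}

Extrapolation in the other direction is impossible. An independent blind spot of mass $c/N$ that fools every gate preserves association and changes the law of the log by at most $c$ in total variation. So the log cannot certify a failure probability of smaller order than $1/N$.

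\section{Related work}\label{sec:related}

\paragraph{Correlated verification.}
The question is from \citet{aksu}. The moment formula, the survivorship viewpoint and the call for a heterogeneous theory are from \citet{han}. Latent-difficulty models of coincident failure go back to \citet{el} and \citet{lm}. Recent heterogeneous treatments use Gaussian copulas for ensemble selection \citep{turkmen} and for voting thresholds \citep{lihai}, or summarize a panel by an effective number of votes \citep{kohli}. \citet{chen} shows that pairwise statistics do not determine co-failure. Our bounds use the law of the weighted number of rejections instead.

\paragraph{Correlation and concentration inequalities.}
The coordinate-by-coordinate argument with $q$ copies in Theorem~\ref{thm:ladder} is in the tradition of control by several points \citep[\S3]{talagrand}. By \eqref{eq:super}, evidence is a subadditive set function. Sampling and concentration results for such functions \citep{feige09,schechtman} can be combined to give the qualitative bound $\E2^{-J}\le Cm^{c}$ with $c=c(\alpha)>0$. The sharp weights and exponents, their optimality, and the exact thresholds that follow are, to our knowledge, new.

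For a single rejection, the closest results are those of \citet{kahn} and \citet{gladkov}. In our language, Gladkov's inequality for monotone cascades reads
\[
\Prob(J=0)\,\Prob(J\ge2)\ge\sum_{i<i'}\Prob(\Rej=\{i\})\,\Prob(\Rej=\{i'\}).
\]
This already has the square in \eqref{eq:near} for $j=1$. Corollary~\ref{cor:near} covers every $j$ and every associated law. Janson's inequality \citep{janson,rw} bounds lower tails through the mean and a sum over dependent pairs. That sum can be uninformative when all gates share a cause, and Theorem~\ref{thm:tail} needs no such term.

\paragraph{Selection.}
Under the stronger FKG lattice condition, evidence is submodular and the analysis of \citet{nwf} applies to it directly. Theorem~\ref{thm:hard} shows that its conclusion, almost all of the evidence from $O(k)$ gates, does not extend to monotone pools unless $\mathrm P=\mathrm{NP}$. Our reduction starts from the coverage gap of \citet{feige98}, in the form used by \citet{flt}.

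\section{Limitations and outlook}\label{sec:limits}

(1) Association is stronger than nonnegative pairwise correlation, and it excludes verifiers whose mistakes are complementary. The proof of Theorem~\ref{thm:design} needs it only for the comparison set, so in an arbitrary pool the guarantees hold against the best associated subset. (2) The criterion $L>L_{\rm fr}$ is sharp over the class, but it is not necessary for a given cascade. (3) For fixed $\alpha$ and frequent near misses, outside the range of Theorem~\ref{thm:sharp}(a), we do not know the exact extremal exponent. We also do not know whether monotone cascades satisfy the ladder for all real $q\ge2$. (4) We report no experiments. The audit needs only complete verdict logs on labeled errors, and would be a natural first test.

\appendix
\section{Deferred proofs}

\subsection{A monotone cascade whose near misses cost a square}\label{app:gadget}

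One construction serves for both sharpness and hardness.

\begin{lemma}\label{lem:gadget}
Let $\alpha\in(0,1)$ and $0<\sigma\le1/16$. There is a finite set $I$ with $|I|\ge2$, depending only on $\alpha$ and $\sigma$, with the following property. For every finite hypergraph with vertex set $\mathcal V$ and edge set $\Edges\ne\emptyset$, there is a monotone pool indexed by $\mathcal V\times I$, with rates at least $\alpha$, such that:
\begin{enumerate}\itemsep1pt
\item[(i)] there are disjoint, equally likely events indexed by $(e,\iota)\in\Edges\times I$, of total probability at least $\sigma/2$, on which $\Rej=e\times\{\iota\}$;
\item[(ii)] if $X\subseteq\mathcal V$ meets every edge, then $m(X\times I)\le6\sigma^2$;
\item[(iii)] every set of gates has failure probability at least $\alpha^{|I|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{block} consists of $r$ independent Bernoulli$(\alpha)$ bits. Call it \emph{hot} if at most one bit is zero, and \emph{full} if none is. Choose $r\ge2$ so large that $\alpha^r\le\sigma^2$ and
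\[
\Prob(\text{full}\mid\text{hot})=\frac{\alpha}{\alpha+r(1-\alpha)}\le\sigma .
\]
Let $\rho=\Prob(\text{hot})$ and take $D=\lceil1/\rho\rceil$ independent blocks, so that $1\le D\rho\le2$. Put $I=[D]\times[r]$, and write $c_{d,i}$ for the bits.

Add independent Bernoulli$(\sigma/|\Edges|)$ bits $z_{d,e}$ for $d\in[D]$ and $e\in\Edges$. Say that $(d,e)$ \emph{fires} if block $d$ is hot and $z_{d,e}=1$. Gate $(v,d,i)$ accepts exactly when $c_{d,i}=1$, or some pair $(d',e)$ with $d'\ne d$ or $v\notin e$ fires. The pool is monotone, its rates are at least $\alpha$, and (iii) holds.

Let $\Xi$ count the firing pairs. Then $\E\Xi=D\rho\sigma\ge\sigma$. Counting pairs in different blocks and in the same block separately,
\[
\E\binom\Xi2\le\frac{(D\rho\sigma)^2+D\rho\sigma^2}2\le3\sigma^2 .
\]
The probability that a pair fires in a full block is at most $D\rho\sigma^2\le2\sigma^2$.

For (i), take the event that $(d,e)$ is the only firing pair and $c_{d,i}=0$. On it, the rejecting gates are exactly $(v,d,i)$ with $v\in e$. These events are disjoint and, by symmetry, equally likely. Since $\Prob(\Xi=1)\ge\E\Xi-2\E\binom\Xi2$, their total probability is at least $\sigma-8\sigma^2\ge\sigma/2$.

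For (ii), the cascade $X\times I$ rejects on all these events. It can therefore fail only if $\Xi\ge2$, or a pair fires in a full block, or $\Xi=0$ and all $c_{d,i}=1$. These cases have probabilities at most $3\sigma^2$, $2\sigma^2$ and $\sigma^2$.
\end{proof}

\subsection{Theorem~\ref{thm:sharp}(a) and optimality in Theorem~\ref{thm:scalar}}\label{app:a}

\begin{proof}
Apply Lemma~\ref{lem:gadget} with one vertex and one edge containing it. This gives $k=|I|$ gates with $m\le6\sigma^2$, in which each gate is the only one to reject with probability at least $\sigma/(2k)$. For any probability vector $w$ and $n\le Ck$, convexity gives
\[
\E\Big(\sum_iw_iV_i\Big)^n\ge\frac\sigma{2k}\sum_i(1-w_i)^{Ck}\ge\frac\sigma2\Big(1-\frac1k\Big)^{Ck}\ge\frac\sigma2\,4^{-C}.
\]
For small $\sigma$ this exceeds $C(6\sigma^2)^\gamma$, which completes Theorem~\ref{thm:scalar}.

Also, for every $y_1\in(0,1]$ there is a monotone cascade with rates at least $\alpha$ and
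\begin{equation}\label{eq:single}
\Prob(J\le1)\ge y_1,\qquad m\le1024\,y_1^2 .
\end{equation}
For $y_1\le1/32$, take $\sigma=2y_1$ above. Otherwise take a single gate.

Now put $u=\sqrt\alpha$ and $s=s_2(\alpha)=u/(1+u)$. Let $k_0\ge0$ be the least integer with $(k_0+1)(1-u)\ge j-1$. Then $k_0(1-u)\le j-1$, and $j-1=\lfloor(k_0+1)(1-u)\rfloor$ is a mode of $\mathrm{Bin}(k_0,1-u)$. This binomial has variance less than $j$. By Chebyshev's inequality, at most $5\sqrt j$ values carry $3/4$ of its mass, so the mode has probability at least $1/(7\sqrt j)$.

Let $y_0$ be the probability that exactly $j-1$ of $k_0$ independent gates of rate $\alpha$ reject. Comparing binomial weights,
\begin{equation}\label{eq:y0}
y_0=\alpha^{k_0/2}s^{-(j-1)}\,\Prob\big(\mathrm{Bin}(k_0,1-u)=j-1\big)
\ge\frac{\alpha^{k_0/2}s^{-(j-1)}}{7\sqrt j}\ge\frac{e^{-\kappa(j-1)}}{7\sqrt j},
\end{equation}
where
\[
\kappa=\frac{u\ln(1/u)}{1-u}-\ln(1+u)\le\sqrt u-\ln(1+u)\le1-\ln2<\frac13 .
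\]
Here we used $\ln(1/u)\le(1-u)/\sqrt u$ and the monotonicity of $\sqrt u-\ln(1+u)$. Thus $y_1=y/y_0\le1$.

Join the $k_0$ gates to an independent cascade satisfying \eqref{eq:single}. The result has $\Prob(J\le j)\ge y_0y_1=y$. By the first inequality in \eqref{eq:y0}, its failure probability is at most
\[
1024\,\alpha^{k_0}y_1^2\le1024\cdot49\,j\,y^2s^{2j-2}.
\]
Finally, $s^{-2}\le4/\alpha$.
\end{proof}

\subsection{Theorem~\ref{thm:sharp}(b) and (c)}\label{app:b}

We use the four functions theorem \citep{ad}. If nonnegative functions on the subsets of $[k]$ satisfy $f_1(x)f_2(x')\le f_3(x\cap x')f_4(x\cup x')$ for all $x,x'$, then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$.

\begin{proof}[Proof of (b)]
We construct the law $\mu$ of the rejection set. Increasing events in the verdicts correspond to families of rejection sets that are closed under subsets. Below, $E$ and $F$ are nonempty families of this kind. It suffices to check association on their indicators.

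\emph{Construction.} Put $y=e^{-Yj}$ and $h=h(Y)$. Fix an integer $a\ge\max\{2,e^h\}$, and set
\[
K=28(aj+2),\qquad\zeta=3\sqrt j\,K=e^{o(j)}.
\]
Take $j$ so large that $\zeta y\le1/3$. We then take $k$ sufficiently large in terms of $j$, $Y$ and $\alpha$.

For $\theta\in[j,aj]$, let $\pi_\theta$ be the product law with rejection rate $\theta/k$, and let $c(\theta)=1/\pi_\theta(|x|=j)$. Uniform Poisson approximation and $j!\le e\sqrt j\,(j/e)^j$ give, for large $k$,
\begin{equation}\label{eq:c}
c(\theta)\le3\sqrt j\,(j/\theta)^je^{\theta-j}.
\end{equation}
Define measures on subsets $x\subseteq[k]$ by
\[
\nu_q(x)=\min_{\theta\in[j,aj]}c(\theta)^q\,\pi_\theta(x),\qquad
\nu=\sum_{q\ge1}\frac{y^qK^{q-1}}{q^2}\,\nu_q .
\]
Choosing $\theta=j$ shows that $\nu\le\sum_q(\zeta y)^q\pi_j\le\pi_j/2$ pointwise. Let $P$ be the product law with rejection rate $1-\alpha$. Let $\omega\ge1/2$ be one minus the total mass of $\nu$, and put
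\[
\mu=\omega P+\nu .
\]
On sets of size $j$, $\nu_1$ is the uniform probability law. Hence $\mu(J\le j)\ge y$, and $\omega\le1-y$. Each gate rejects with probability at most $(1-y)(1-\alpha)+j/k$, which is at most $1-\alpha$ for large $k$.

\emph{Failure probability.} Use \eqref{eq:c} and $\pi_\theta(\emptyset)\le e^{-\theta}$. The choice $\theta=aj$ gives $\nu_1(\emptyset)\le3\sqrt j\,e^{-hj}$. For $q\ge2$, the choice $\theta=qj/(q-1)$ gives $\nu_q(\emptyset)\le(3\sqrt j)^q(1-1/q)^{qj}$. Therefore
\[
m\le\alpha^k+\zeta e^{-hj}+\sum_{q\ge2}q^{-2}\big[\zeta y(1-1/q)^j\big]^q\le e^{-(1-o(1))hj}.
\]
The last step uses $\zeta y=y^{1-o(1)}$, where the $o(1)$ does not depend on $q$.

\emph{A correlation inequality for $\nu$.} Let $f_4(x)=\max_\theta\pi_\theta(x)$. Each size from $0$ to $aj$ contributes at most $1$ to $\sum f_4$. For all larger sizes the maximum is at $\theta=aj$, so together they contribute at most $1$. Thus $\sum f_4\le aj+2$.

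Since $\pi_\theta(x)\pi_\theta(x')=\pi_\theta(x\cap x')\pi_\theta(x\cup x')$, choosing the $\theta$ that defines $\nu_{q+q'}(x\cap x')$ gives
\[
\nu_q(x)\,\nu_{q'}(x')\le\nu_{q+q'}(x\cap x')\,f_4(x\cup x').
\]
If $x\in E$ and $x'\in F$, then $x\cap x'\in E\cap F$. The four functions theorem now yields $\nu_q(E)\nu_{q'}(F)\le(aj+2)\,\nu_{q+q'}(E\cap F)$. Also,
\[
\sum_{q+q'=t}\frac1{(qq')^2}=\frac1{t^2}\sum_{q+q'=t}\Big(\frac1q+\frac1{q'}\Big)^2\le\frac7{t^2}.
\]
Summing over $q$ and $q'$, we obtain
\begin{equation}\label{eq:nu}
\nu(E)\,\nu(F)\le\frac{7(aj+2)}K\,\nu(E\cap F)=\frac14\,\nu(E\cap F).
\end{equation}

\emph{Comparison with $P$.} Let $m_0=\nu(\emptyset)$. As $k\to\infty$, $\nu_1(\emptyset)\to j!/(aj)^j$, so $m_0$ stays bounded away from zero. The union of $d=\lfloor(1-\alpha)k/j\rfloor$ independent samples from $\pi_j$ is a product sample with rate at most $1-\alpha$. Hence $P(E)\le\pi_j(E)^d$, and so
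\[
\pi_j(E^c)\le\frac1d\ln\frac1{P(E)}\le\frac{P(E^c)}{d\,P(E)} .
\]
For large $k$ it follows that
\begin{equation}\label{eq:big}
P(E)\ge m_0/2\quad\Longrightarrow\quad\mu(E^c)\le(\omega+m_0/4)\,P(E^c).
\end{equation}
Moreover, every $F$ satisfies
\begin{equation}\label{eq:any}
\mu(F^c)\le(1-m_0/2)\,P(F^c).
\end{equation}
If $P(F)\ge m_0/2$, this follows from \eqref{eq:big} and $\omega\le1-m_0$. Otherwise, since $\emptyset\in F$, we have $\mu(F^c)\le1-m_0\le(1-m_0/2)^2\le(1-m_0/2)P(F^c)$.

\emph{Association.} Suppose first that $P(E),P(F)\le m_0$. Then $\mu(E)\le2\nu(E)$ and $\mu(F)\le2\nu(F)$, so \eqref{eq:nu} gives $\mu(E)\mu(F)\le\mu(E\cap F)$. Otherwise we may assume $P(E)>m_0$. By \eqref{eq:big}, \eqref{eq:any}, $\omega\ge1/2$ and Harris's inequality for $P$,
\[
\mu(E^c)\mu(F^c)\le\Big(\omega+\frac{m_0}4\Big)\Big(1-\frac{m_0}2\Big)P(E^c)P(F^c)\le\omega P(E^c\cap F^c)\le\mu(E^c\cap F^c).
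\]
In both cases $\ind_E$ and $\ind_F$ have nonnegative covariance.
\end{proof}

\begin{proof}[Proof of (c)]
The function $\phi(q)=q\ln\frac q{q-1}$ is strictly convex and decreasing on $(1,\infty)$. Given a non-integer $q_0>1$, put $Y=-\phi'(q_0)>0$. Then $q_0$ is the unique real minimizer of $qY+\phi(q)$, so $q_0Y+\phi(q_0)<h(Y)$. For $\alpha$ close to $1$ we still have $q_0(Y-\ln s_{q_0}(\alpha))<h(Y)$. The inequality at $q_0$, applied to the cascades of (b), would give $L\le q_0(Y-\ln s_{q_0}(\alpha))\,j$. This contradicts (b) for large $j$.
\end{proof}

\subsection{Theorem~\ref{thm:hard} (hardness)}\label{app:hard}

We use the following consequence of the coverage gap \citep{feige98,flt}. For every $c\ge1$ there is $\epsilon>0$ such that, given a hypergraph and an integer $t$, it is NP-hard to distinguish these cases:
\begin{description}\itemsep1pt
\item[Yes.] Some $t$ vertices meet every edge.
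\item[No.] Every set of at most $ct$ vertices misses at least an $\epsilon$ fraction of the edges.
\end{description}

\begin{proof}
We may increase $\alpha$ to a rational number. Take $c=2C$, and fix a rational $\sigma\le1/16$ with $C(6\sigma^2)^\gamma<\epsilon\sigma/4$. Build the pool of Lemma~\ref{lem:gadget} and put $k=t|I|$. Since $|I|$ is a constant, the pool has polynomial size, and $m^*\ge\alpha^{|I|}$ by (iii).

For a set $T$ of gates, let $u(T)$ be the fraction of pairs $(e,\iota)$ for which $T$ misses $e\times\{\iota\}$. It is computable in polynomial time, and (i) gives $m(T)\ge\sigma u(T)/2$.

In the Yes case, (ii) gives $m^*\le6\sigma^2$. The output $T$ of the supposed algorithm then has $m(T)<\epsilon\sigma/4$, so $u(T)<\epsilon/2$. In the No case, any $T$ with $|T|\le Ck$ has at most $2Ct$ gates with label $\iota$ for at least half of the labels $\iota\in I$. Hence $u(T)\ge\epsilon/2$. Computing $u(T)$ distinguishes the two cases.
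\end{proof}

\end{document}
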